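# The Optimal Trade-off Between Simulation and Communication in Distributed Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast $n$ agents can find an $\varepsilon$-stationary point of the expected return of a Markov decision process (MDP) under the standard smooth-policy assumption. Suppose that simulating a transition takes $h$ seconds and a communication round takes $\kappa$ seconds. Up to logarithmic factors, the optimal dimension-free time is

$$\min\left\{\frac{h}{\varepsilon^{3}},\ \ \frac{h}{\varepsilon}+\frac{h}{n\varepsilon^{3}}+\frac{h^{1/3}\kappa^{2/3}}{\varepsilon^{5/3}}\right\}.$$

In particular, linear speedup costs $\tilde\Theta(\sqrt n/\varepsilon)$ communication rounds, where earlier distributed policy gradient methods use $\varepsilon^{-2}$. A new method, Relay PG, attains the bound by exchanging only parameter and gradient vectors. The lower bound is proved for ordinary finite MDPs. It holds for every randomized protocol, even one that sees all states and actions, has unlimited local computation, and sends messages of superpolynomial length. Both bounds extend to unequal speeds, and they still match when any fixed fraction of the agents is arbitrarily slow.

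## 1 Introduction

Large-scale reinforcement learning (RL) spreads the simulation of an environment over many agents. More agents produce more experience, but combining that experience requires communication. The basic question is how much communication is needed and what running time is then achievable.

Existing lower bounds do not answer this question, because they treat a policy gradient as a black-box vector. An RL agent knows much more. It sees whole trajectories and knows the policy class, so it can evaluate policies that it has never run. We answer the question for agents that have this information and share one environment (the *homogeneous* setup).

### 1.1 Related Work

**Non-distributed policy gradient methods.** Recursive variance reduction (Nguyen et al., 2017; Fang et al., 2018) gives sample complexity $O(\varepsilon^{-3})$ in RL (Xu et al., 2020). Zhang et al. (2021) control the importance weights by limiting the step length, and Paczolay et al. (2026) control them by defensive sampling. The latter paper proves an $\varepsilon^{-3}$ lower bound in a model that hides states and actions, and notes that it does not cover ordinary MDP interaction. Montenegro et al. (2025) obtain faster, dimension-dependent rates under an additional assumption on the importance weights.

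**Parallel and distributed optimization.** Tyurin and Richtárik (2023) introduced Rennala SGD and proved its optimality for workers of unequal speeds. In the distributed SVRG method of Lee et al. (2017), machines take turns making local steps. Murata and Suzuki (2021) and Patel et al. (2022) combine shared and local recursive gradient estimators for nonconvex problems. Salgia and Chi (2024) characterize the sample–communication trade-off for a class of tabular Q-learning algorithms.

**The current state of the art in distributed policy optimization.** Yue et al. (2024) obtain linear speedup with $\tilde O(\varepsilon^{-2})$ rounds. The closest work to ours is that of Tyurin, Spiridonov and Rudenko (2025). Their Rennala NIGT handles unequal speeds and spends $\kappa\varepsilon^{-2}$ seconds on communication. They prove a $\kappa\varepsilon^{-12/7}$ lower bound for black-box methods that communicate at every update. The underlying oracle bound has since been raised to $\varepsilon^{-7/4}$ (Zhou, 2026). They leave open the complexity of methods that exploit the structure of the MDP.

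### 1.2 Contributions

Let agent $i$ need $\dot h_i$ seconds per transition, with $\dot h_1\le\dots\le\dot h_n$, and let $\bar h_m=(\frac1m\sum_{i\le m}1/\dot h_i)^{-1}$. Our results are:

i) a method, Relay PG, that improves on Rennala NIGT under weaker assumptions and goes below the black-box lower bound (Theorem 4.2);

ii) a lower bound on the total time of arbitrary protocols interacting with an MDP (Theorem 5.1);

iii) the optimal number of samples per agent for every number of rounds (Corollary 5.3).

| Method | Simulation term | Communication-dependent term |
|---|---|---|
| Rennala NIGT (Tyurin et al., 2025) | $\bar h_m(\varepsilon^{-2}+m^{-1}\varepsilon^{-7/2})$ | $\kappa\varepsilon^{-2}$ |
| Black-box lower bound (same paper) | $\bar h_m(\varepsilon^{-3/2}+m^{-1}\varepsilon^{-7/2})$ | $\kappa\varepsilon^{-12/7}$ |
| Relay PG (**new**) | $\bar h_m(\varepsilon^{-1}+m^{-1}\varepsilon^{-3})$ | $\bar h_m^{1/3}\kappa^{2/3}\varepsilon^{-5/3}$ |
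| Lower bound for all protocols (**new**) | $\bar h_m(\varepsilon^{-1}+m^{-1}\varepsilon^{-3})$ | $\dot h_1^{1/3}\kappa^{2/3}\varepsilon^{-5/3}$ |

*Table 1. The total time is the sum of the two terms, minimized over $m\in[n]$, with logarithms omitted. The last two rows are capped by the single-agent time $\dot h_1\varepsilon^{-3}$.*

## 2 Problem Formulation and Preliminaries

Consider an MDP with discount $\gamma\in(0,1)$, rewards $|r(s,a)|\le r_{\max}$, and policies $\pi_\theta$, $\theta\in\mathbb R^d$. The expected return is $J(\theta)=\mathbb E\sum_{t\ge0}\gamma^tr(s_t,a_t)$, and $J_H$ is the same sum over $t<H$. A random point $\hat\theta$ is *$\varepsilon$-stationary* if $\mathbb E\|\nabla J(\hat\theta)\|\le\varepsilon$. We write $J^*=\sup J$ and let $\Delta>0$ bound $J^*-J(\theta_0)$. One can always take $\Delta=2r_{\max}/(1-\gamma)$.

### 2.1 Assumptions

**Assumption 2.1.** For all $s,a$, the map $\theta\mapsto\pi_\theta(a|s)$ is positive and $C^2$, with $\|\nabla\log\pi_\theta(a|s)\|\le M_g$ and $\|\nabla^2\log\pi_\theta(a|s)\|\le M_h$.

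Rennala NIGT also requires $\nabla^2\log\pi_\theta$ to be Lipschitz, which we do not assume. Rates written only in terms of $\varepsilon,n,\dot h_i,\kappa$ treat $\gamma,r_{\max},M_g,M_h$ as constants. They never hide a dependence on $d$.

For a length-$H$ trajectory $\tau$ generated by $\pi_{\bar\theta}$, define

$$f(\theta;\tau)=\sum_{t<H}\gamma^tr(s_t,a_t)\,w_t(\theta),\qquad w_t(\theta)=\prod_{u\le t}\frac{\pi_\theta(a_u|s_u)}{\pi_{\bar\theta}(a_u|s_u)}.$$

For a batch $\mathcal B$ of trajectories, $f(\theta;\mathcal B)$ denotes the average. Set

$$\varrho=\frac{1-\gamma}{2M_g},\qquad L=\frac{90\,r_{\max}(M_g^2+M_h)}{(1-\gamma)^3}.$$

**Proposition 2.2.** *Let Assumption 2.1 hold. If $\|\theta-\bar\theta\|\le\varrho$, then*

$$\mathbb E\nabla f(\theta;\tau)=\nabla J_H(\theta),\qquad\|\nabla f(\theta;\tau)\|\le L\varrho,\qquad\|\nabla^2f(\theta;\tau)\|\le L.$$

*Moreover, $J$ is $L\varrho$-Lipschitz and $L$-smooth, and $\|\nabla J-\nabla J_H\|\le L\varrho\,e^{-(1-\gamma)H/2}$.*

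### 2.2 Computation and Communication Times

**Assumption 2.3.**

- Agent $i$ simulates transitions one at a time, each in $\dot h_i$ seconds.
- At times $0,\kappa,2\kappa,\dots$, every agent may broadcast a message, which arrives $\kappa$ seconds later. This is one *round*, and it can implement AllReduce. Simulation may continue during a round.
- Other local work, such as differentiating the policy along a stored trajectory, is not charged.

A *protocol* is any randomized algorithm in this model whose messages have at most $2^{\sqrt d}$ bits and in which agent 1 returns a point by a fixed time. The agents share random bits and know everything except the transition kernel. They may simulate from any state–action pair.

## 3 New Method: Relay PG

**Algorithm 1 (Relay PG).** The input is $\theta=\theta_0$, integers $S,K,p,H$, and the step size $\alpha=\varrho/(Kp)$. Repeat the following *stage* $S$ times.

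1. Set $\bar\theta=\theta$. In parallel, with each agent's quota fixed in advance, simulate independent trajectories of $\pi_{\bar\theta}$ to form:
   - a batch $\mathcal B_0$ of size $K^2p^2$ and batches $\mathcal B_1,\dots,\mathcal B_K$ of size $Kp^2$, which may be scattered over the agents;
   - $K$ *bundles* of size $p^2$, each held by a single agent.
2. Set $g=\nabla f(\theta;\mathcal B_0)$ by AllReduce.
3. For $k=1,\dots,K$:
   - The owner of bundle $k$ sets $y=\theta$ and $\hat g=g$, and splits the bundle into $p$ batches of size $p$. For each batch $\mathcal B$ in turn, with $0/0=0$, it computes
   $$y^+=y+\alpha\hat g/\|\hat g\|,\qquad\hat g\leftarrow\hat g+\nabla f(y^+;\mathcal B)-\nabla f(y;\mathcal B),\qquad y\leftarrow y^+.$$
   - The owner broadcasts $y$. The agents set $g\leftarrow g+\nabla f(y;\mathcal B_k)-\nabla f(\theta;\mathcal B_k)$ by AllReduce, and then $\theta\leftarrow y$.

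The output is the starting point of one of the $SKp$ steps, chosen uniformly at random.

The two nested estimators follow Murata and Suzuki (2021) and Patel et al. (2022), and the rotation of the active agent follows Lee et al. (2017). The saving comes from simulating a whole stage in advance. By Proposition 2.2, trajectories remain usable over a distance $\varrho$ that does not shrink with $\varepsilon$. An agent holding $b$ trajectories can travel a distance of order $\varepsilon\sqrt b$ on its own before handing over to the next agent.

## 4 Time Complexity of Relay PG

**Theorem 4.1.** *Let Assumption 2.1 hold, $\varepsilon\le L\varrho$, and $q=\lceil16L\varrho/\varepsilon\rceil$. For any $K\in[q]$, take*

$$p=\lceil q/K\rceil,\qquad H=\left\lceil\frac{2\log q}{1-\gamma}\right\rceil,\qquad S=\left\lceil\frac{2\Delta}{\varrho\varepsilon}\right\rceil.$$

*Then Relay PG returns an $\varepsilon$-stationary point in at most $4SK$ rounds. Messages of $O(d\log(ndq))$ bits suffice.*

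**Theorem 4.2.** *Suppose also that Assumption 2.3 holds. With the best choice of $K$, or with agent 1 working alone if that is faster, Relay PG takes time*

$$O\Big(S\min\Big\{H\dot h_1q^2,\ \min_{m\in[n]}\Big[H\bar h_m\Big(1+\frac{q^2}m\Big)+(H\bar h_m)^{1/3}(\kappa q)^{2/3}\Big]\Big\}\Big).$$

*In terms of $\varepsilon$, this is*

$$\tilde O\left(\min\left\{\frac{\dot h_1}{\varepsilon^3},\ \min_{m\in[n]}\left[\bar h_m\Big(\frac1\varepsilon+\frac1{m\varepsilon^3}\Big)+\frac{\bar h_m^{1/3}\kappa^{2/3}}{\varepsilon^{5/3}}\right]\right\}\right).\tag{1}$$

The last term equals $(\bar h_m/\varepsilon)^{1/3}(\kappa/\varepsilon^2)^{2/3}$, which is at most $\bar h_m/\varepsilon+\kappa/\varepsilon^2$. So (1) is never worse than the Rennala NIGT row of Table 1. With $\dot h_i=\kappa=1$ and enough agents, the total time is $\tilde O(\varepsilon^{-5/3})$, below the black-box barriers $\varepsilon^{-12/7}$ and $\varepsilon^{-7/4}$.

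## 5 Lower Bound and Optimality

**Theorem 5.1.** *For all $\gamma\in(0,1)$ and $r_{\max},M_g,M_h>0$ there is $c>0$ with the following property. Let $\varepsilon\le1/2$, $\bar\varepsilon=\varepsilon\log(n/\varepsilon)\le c$, and $d\ge n\varepsilon^{-5}$, and let $\dot h_i,\kappa>0$ be arbitrary. Then there are a policy class satisfying Assumption 2.1 and a family of finite MDPs, differing only in their transition kernels, such that any protocol returning an $\varepsilon$-stationary point on all of them needs time at least*

$$c\min\left\{\frac{\dot h_1}{\bar\varepsilon^3},\ \min_{m\in[n]}\bar h_m\Big(\frac1{\bar\varepsilon}+\frac1{m\bar\varepsilon^3}\Big)+\frac{\dot h_1^{1/3}\kappa^{2/3}}{\bar\varepsilon^{5/3}}\right\}.\tag{2}$$

The hard MDP hides about $1/\varepsilon$ chains of $K$ words each. The last word of one chain determines the action that yields samples about the next chain. A sample is a huge noisy table whose entry at each hidden word hints at the following word. An agent with $o((\varepsilon K)^{-2})$ samples cannot decode a hint. The agents can pool their hints only after learning which entry matters, so they advance by one word per round. Each chain therefore costs about $\min\{\kappa K,\dot h_1(\varepsilon K)^{-2}\}$ seconds. Appendix D gives the proof.

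**Corollary 5.2.** *If a fixed positive fraction of the agents have $\dot h_i=O(\dot h_1)$, then Relay PG is minimax optimal up to logarithmic factors, whatever the speeds of the others.*

*Proof.* Here $\bar h_m\le\bar h_n=O(\dot h_1)$ for all $m$, so (1) and (2) agree. ∎

**Corollary 5.3.** *Consider agents of equal speed that pause for $R\ge1$ rounds on a fixed common schedule. The minimax number of transitions per agent is*

$$N=\tilde\Theta\left(\min\left\{\frac1{\varepsilon^3},\ \frac1\varepsilon+\frac1{n\varepsilon^3}+\frac1{R^2\varepsilon^5}\right\}\right).$$

*Proof.* With $\dot h_i=1$ and $\kappa=N/R$, such a protocol runs in time $N+2\kappa R=3N$. Substituting into (2) gives the lower bound. For the upper bound, use one agent if $R<4S$. Otherwise take $K=\min\{q,\lfloor R/(4S)\rfloor\}$ in the simulation terms of (4) in Appendix C. ∎

Up to logarithms, then, fewer than $1/\varepsilon$ rounds give no speedup. For $n\le\varepsilon^{-2}$, the speedup becomes linear at $R=\sqrt n/\varepsilon$. The case $n=1$ also shows that the $\varepsilon^{-3}$ rate is optimal under ordinary MDP interaction.

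**Scope.** The results have the following limits.

- For unrestricted speeds, (1) and (2) can differ by a factor of up to $(\bar h_n/\dot h_1)^{1/3}$.
- Optimality is for the class in Assumption 2.1. We do not determine the optimal rate when the Hessian-Lipschitz constant is also fixed, or the optimal dependence on $1-\gamma$.
- Local steps are made by one agent at a time, so Theorem 4.2 describes systems in which simulation is the dominant local cost.
- The hard states are too large to transmit. Some such condition is necessary, since agents that can send their trajectories to one machine need only $O(1/\varepsilon)$ rounds.

## References

- Carmon, Duchi, Hinder, Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.*
- Cutkosky, Mehta (2020). Momentum improves normalized SGD. *ICML*.
- Fang, Li, Lin, Zhang (2018). SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*.
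- Lee, Lin, Ma, Yang (2017). Distributed stochastic variance reduced gradient methods. *JMLR*; arXiv:1507.07595.
- Montenegro, Mansutti, Mussi, Papini, Metelli (2025). Reusing trajectories in policy gradients enables fast convergence. arXiv:2506.06178.
- Murata, Suzuki (2021). Bias-variance reduced local SGD for less heterogeneous federated learning. *ICML*.
- Nguyen, Liu, Scheinberg, Takáč (2017). SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*.
- Nisan, Wigderson (1993). Rounds in communication complexity revisited. *SIAM J. Comput.*
- Paczolay, Papini, Metelli, Harmati, Restelli (2026). Sample complexity of variance-reduced policy gradient: weaker assumptions and lower bounds. arXiv:2610.03165.
- Patel, Wang, Woodworth, Bullins, Srebro (2022). Towards optimal communication complexity in distributed non-convex optimization. *NeurIPS*.
- Salgia, Chi (2024). The sample-communication complexity trade-off in federated Q-learning. arXiv:2408.16981.
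- Shamir (2014). Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*.
- Tyurin, Richtárik (2023). Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. *NeurIPS*.
- Tyurin, Spiridonov, Rudenko (2025). Asynchronous policy gradient aggregation for efficient distributed reinforcement learning. arXiv:2509.24305.
- Xu, Gao, Gu (2020). Sample efficient policy gradient methods with recursive variance reduction. *ICLR*.
- Yue, Hua, Chen, Ren (2024). Momentum-based federated reinforcement learning with interaction and communication efficiency. arXiv:2405.17471.
- Zhang, Ni, Yu, Szepesvári, Wang (2021). On the convergence and sample efficiency of variance-reduced policy gradient method. *NeurIPS*.
- Zhou (2026). Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438.

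## A Global Convergence

Under the gradient domination condition used by Tyurin et al. (2025), the number of rounds falls from their $\tilde O(1/\varepsilon)$ to a quantity logarithmic in $1/\varepsilon$.

**Theorem A.1.** *Let Assumption 2.1 hold, and suppose $\varepsilon'+\|\nabla J\|\ge\sqrt{2\mu}\,(J^*-J)$ everywhere, for a constant $\mu>0$. For small $\varepsilon$ and $n=O(\varepsilon^{-2})$ agents of equal speed, the last iterate of Relay PG satisfies*

$$\mathbb E[J^*-J(\theta)]\le\varepsilon+\varepsilon'/\sqrt{2\mu}$$

*after $O(\sqrt n\log(1/\varepsilon))$ rounds and $\tilde O(1/(n\varepsilon^2))$ transitions per agent.*

## B Useful Lemmas

*Proof of Proposition 2.2.* Let $\beta=e^{-(1-\gamma)/2}$, so that $\gamma\le\beta^2$ and $1-\beta\ge(1-\gamma)/3$. On the ball, $w_t\le\beta^{-(t+1)}$, and hence $\gamma^tw_t\le\sqrt e\,\beta^t$. Also

$$\|\nabla w_t\|\le(t+1)M_gw_t,\qquad\|\nabla^2w_t\|\le(t+1)^2(M_g^2+M_h)w_t.$$

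The bounds on $f$ follow from $\sum_t(t+1)\beta^t\le9(1-\gamma)^{-2}$ and $\sum_t(t+1)^2\beta^t\le54(1-\gamma)^{-3}$. A change of measure gives $\mathbb Ef=J_H$, and bounded derivatives justify differentiating under the expectation.

Taking $\bar\theta=\theta$ bounds the tail of the gradient series by $r_{\max}M_g\sum_{t\ge H}(t+1)\gamma^t\le L\varrho\beta^H$. The claims about $J$ follow by letting $H\to\infty$. ∎

Let $\mathsf t(N)=\min\{t:\sum_i\lfloor t/\dot h_i\rfloor\ge N\}$ be the time the agents need for $N\ge1$ transitions. The following estimate is standard (Tyurin and Richtárik, 2023).

**Lemma B.1.** $\mathsf t(N)\le\min_m\bar h_m(1+N/m)\le2\,\mathsf t(N)$.

*Proof.* For $t=\bar h_m(1+N/m)$ we have $\sum_{i\le m}\lfloor t/\dot h_i\rfloor\ge tm/\bar h_m-m=N$. Conversely, let $t=\mathsf t(N)$ and $m=\#\{i:\dot h_i\le t\}$. Then $\bar h_m\le t$ and $N\le tm/\bar h_m$. ∎

## C Proof of the Upper Bounds

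*Proof of Theorem 4.1.* All points of a stage lie within $Kp\alpha=\varrho$ of $\bar\theta$, so Proposition 2.2 applies. Each batch is used once, at points determined by earlier batches. Hence $\hat g-\nabla J_H(y)$ is a sum of martingale differences of three kinds:

- the error of $\mathcal B_0$, with second moment at most $(L\varrho)^2/(Kp)^2=L^2\alpha^2$;
- at most $K$ errors of shared increments, each with second moment at most $(Lp\alpha)^2/(Kp^2)=L^2\alpha^2/K$;
- at most $p$ errors from the current bundle, each with second moment at most $L^2\alpha^2/p$.

Thus $\mathbb E\|\hat g-\nabla J_H(y)\|^2\le3L^2\alpha^2$. Both $L\alpha$ and $\|\nabla J-\nabla J_H\|$ are at most $L\varrho/q\le\varepsilon/16$, so $\mathbb E\|\hat g-\nabla J(y)\|\le3\varepsilon/16$.

As in Cutkosky and Mehta (2020), we combine smoothness with $\langle\nabla J,\hat g/\|\hat g\|\rangle\ge\|\nabla J\|-2\|\hat g-\nabla J\|$. This gives

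$$\mathbb EJ(y^+)\ge\mathbb EJ(y)+\alpha\,\mathbb E\|\nabla J(y)\|-\alpha\varepsilon/2,\tag{3}$$

even with $13/32$ in place of $1/2$. Summing over the $SKp$ steps bounds the average gradient norm by $\Delta/(S\varrho)+\varepsilon/2\le\varepsilon$. Including the delivery of the output, there are $S(2K+1)+1\le4SK$ rounds.

To obtain finite messages, round the gradient messages so that the accumulated rounding error in $g$ is at most $\varepsilon/64$. Round each step coordinatewise toward zero onto a grid, moving it by at most $\alpha\varepsilon/(32L\varrho)$. This takes $O(d\log(ndq))$ bits per message. The martingale bounds are unchanged, and the extra loss per step is at most $\alpha\varepsilon/16$, so (3) still holds. ∎

*Proof of Theorem 4.2.* The shared batches take $H\mathsf t(2K^2p^2)$ seconds. In a further $Hp^2\mathsf t(K)$ seconds, agent $i$ produces $\lfloor\mathsf t(K)/\dot h_i\rfloor$ bundles, giving at least $K$ in total. By Lemma B.1 and $Kp\le2q$, for every $m$ a stage takes time

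$$O\big(H\bar h_m(1+q^2/m)+H\bar h_mq^2/K^2+\kappa K\big).\tag{4}$$

Let $K_*=(H\bar h_mq^2/\kappa)^{1/3}$. If $K_*\ge1$, take $K=\min\{q,\lceil K_*\rceil\}$. The last two terms of (4) are then at most $H\bar h_m+3\kappa K_*$, as required.

Agent 1 alone, with $K=1$, needs $O(H\dot h_1q^2)$ seconds per stage and no communication. This also covers $K_*<1$, because then $H\dot h_1q^2\le\kappa K_*^3\le\kappa K_*$. ∎

*Proof of Theorem A.1.* Define $q,p,H$ with accuracy $\sqrt{2\mu}\,\varepsilon$, and take $K=\min\{q,\lceil\sqrt n\rceil\}$. For small $\varepsilon$ we have $\alpha\sqrt{2\mu}\le1$. By (3), the expected gaps $a_t$ satisfy

$$a_{t+1}\le(1-\alpha\sqrt{2\mu})a_t+\alpha(\varepsilon'+\sqrt{2\mu}\,\varepsilon/2).$$

So $S=\lceil\log(2\Delta/\varepsilon)/(\varrho\sqrt{2\mu})\rceil$ stages suffice, and (4) gives their cost. ∎

## D Proof of the Lower Bound

The construction uses the monotone chain idea of Carmon et al. (2020). Their quadratic regularizer is unavailable because returns are bounded, so we make the landscape periodic and hide its minima and saddles as well as its maxima. The communication argument is a noisy form of pointer chasing (Nisan and Wigderson, 1993), with a hidden table entry in the spirit of Shamir (2014).

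Fix integers $S\ge4$, $2\le K\le S$, and $D\ge1$. In Sections D.1–D.4, $O(\cdot)$ hides only absolute constants.

### D.1 A landscape with hidden stationary points

**Code.** Let $\Sigma=\{2\pi a/128:0\le a<128\}$. By Hoeffding's inequality, at most a fraction $e^{-D/8192}$ of $\Sigma^D$ agrees with a given word in more than $D/64$ positions. Greedy selection therefore gives a code $\mathcal C\subset\Sigma^D$ with $|\mathcal C|\ge e^{D/8192}$ in which distinct words agree in at most $D/64$ positions.

**Gates.** Fix nondecreasing $C^\infty$ functions $\psi,\Psi:\mathbb R\to[0,1]$ such that:

- $\psi=0$ on $(-\infty,0]$, $\psi=1$ on $[1,\infty)$, and $\psi'\le2$;
- $\Psi(u)=0$ for $u\le\cos\frac\pi{128}$, and $\Psi(u)=1$ for $u\ge\cos\frac\pi{256}$.

For $x\in\mathbb R^D$ and $w\in\Sigma^D$, put $u_l=\cos(\sqrt D\,x_l-w_l)$ and define

$$\Phi=\frac1D\sum_lu_l,\qquad G^\pm=\psi\Big(\frac{12}D\sum_l\Psi(\pm u_l)-3\Big),$$

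$$P=G^+-G^-,\qquad\Gamma=1-(1-G^+)(1-G^-).$$

We use two facts about these functions.

**(a)** *Their values, gradients and Hessians in $x$ are $O(1)$.* Each average over $l$ has gradient entries $O(D^{-1/2})$ and a diagonal Hessian with entries $O(1)$.

**(b)** *Every $x$ lies in the support of $G^+$ or $G^-$ for at most 14 codewords.* For a fixed sign and coordinate, at most one symbol makes $\Psi(\pm u_l)$ positive. Eight codewords with the same sign would give eight sets of at least $D/4$ coordinates, with pairwise intersections at most $D/64$. Their union would have size at least $2D-28D/64>D$.

**Blocks.** The variable $x$ now consists of a scalar *clock* $z$ and blocks $x_{j,k}\in\mathbb R^D$, for $j\in[S]$ and $k\in[K]$. We call $j$ the *chain* index. Block $(j,k)$ has a hidden word $v_{j,k}\in\mathcal C$ and a scale $\ell_k=\max\{1/K,2^{k-K}\}$. Thus

$$\ell_K=1,\qquad\ell_k\le\ell_{k+1}\le2\ell_k,\qquad\sum_k\ell_k\le3.$$

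Write $\Phi_{j,k}[w]$ for $\Phi$ evaluated at $x_{j,k}/\ell_k$ and $w$, and likewise for $G^\pm,P,\Gamma$. We omit $[w]$ when $w=v_{j,k}$. By convention, $\Phi_{0,K}=0$ and $\Gamma_{j,0}=1$.

**Clock.** On $[0,S+1]$, define

$$V_0'(z)=1-2\psi(z-1),\qquad V_j(z)=(1-\psi(z-S))\int_{z-j}^{z-j+1}\psi(t)\,dt\quad(j\in[S]).$$

Extend these functions so that a shift by $S+1$ changes their sign, and let $V_0(z)=\int_0^zV_0'$. The extensions are smooth, with $|V_j|\le1$ for $j\ge1$ and $V_0=O(S)$. Finally, put

$$\chi_j=\psi\big(2-\operatorname{dist}(z,\,j+(S+1)\mathbb Z)\big),\qquad\omega_j=\psi(4\chi_j\Gamma_{j,K}-1),$$

$$B_j=\Phi_{j-1,K}+\sum_{k=1}^K\ell_k\Gamma_{j+1,k-1}\Phi_{j+1,k}.$$

Note that $|B_j|\le4$. The landscape is

$$F_v=\Phi_{1,K}+1000\Big(V_0+\frac32\sum_{j=1}^SV_j\Gamma_{j,K}\Big)+2000\sum_{j,k}\ell_kP_{j,k}+\sum_{j=1}^{S-1}\omega_jB_j.$$

**Lemma D.1.** *If $\|\nabla F_v(x)\|<c_0:=\sin(\pi/256)/\sqrt3$, then $\Gamma_{S,K}>0$ at $x$.*

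*Proof.* Each $\Phi_{j,k}$ enters $F_v$ with a nonnegative coefficient. Call the block *driven* if this coefficient is at least $\ell_k$.

*Step 1: a driven block has $\Gamma_{j,k}=1$.* Regard $F_v$ as a function of $z$ and the quantities $\Phi,P,\Gamma$. Its derivative in $\Gamma_{j,k}$ has absolute value at most $2\ell_k$ for $k<K$, and at most $1500+32$ for $k=K$. Since $0\le\partial\Gamma/\partial G^\pm\le1$, the term $2000\ell_kP_{j,k}$ makes $F_v$ nondecreasing in $G^+_{j,k}$ and nonincreasing in $G^-_{j,k}$.

In a driven block, therefore, $\partial F_v/\partial u_l\ge\ell_k/D$ for every $l$. The chain rule gives

$$c_0^2>\|\nabla F_v\|^2\ge\frac1D\sum_l(1-u_l^2).$$

So at least $2D/3$ coordinates have $|u_l|\ge\cos(\pi/256)$, and at least $D/3$ of them have the same sign. Hence $G^+=1$ or $G^-=1$, and $\Gamma_{j,k}=1$.

*Step 2: the clock.* Suppose $\Gamma_{S,K}=0$. We show that $A=V_0'+\frac32\sum_jV_j'\Gamma_{j,K}$ satisfies $|A|\ge1/4$. A shift of $z$ by $S+1$ preserves every $\chi_j$ and changes only the sign of $A$, so it suffices to consider $z\in[0,S+1]$.

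On $[0,1]$ we have $V_0'=1$ and $V_j'\ge0$, so $A\ge1$. On $[S,S+1]$ we have $V_0'=-1$ and $V_j'\le0$ for $j<S$, so $A\le-1$.

Now let $z\in[j,j+1]$ with $1\le j<S$. Then $\chi_j=\chi_{j+1}=1$ and

$$A=V_0'+\tfrac32\big[(1-\psi(z-j))\Gamma_{j,K}+\psi(z-j)\Gamma_{j+1,K}\big].$$

If $\Gamma_{j,K}\ge1/2$, then $\omega_j=1$. Applying Step 1 successively to the blocks $(j+1,1),\dots,(j+1,K)$ gives $\Gamma_{j+1,K}=1$. If $\Gamma_{j+1,K}\ge1/2$, then $j+1<S$ and $\omega_{j+1}=1$, so the first term of $B_{j+1}$ drives block $(j,K)$ and $\Gamma_{j,K}=1$.

Thus the two gates are both 1 or both below $1/2$. In the first case $A\ge1/2$. The second case requires $j\ge2$, because block $(1,K)$ is always driven. Then $V_0'=-1$ and $A\le-1/4$.

At most two of the $\chi_j'$ are nonzero, so $|\partial_z\sum_j\omega_jB_j|\le2\cdot16\cdot4=128$. Hence $|\partial_zF_v|\ge250-128>c_0$, a contradiction. ∎

### D.2 Realizing the landscape as an expected return

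Fix an integer $W$ and a map $\operatorname{key}:\mathcal C\to[W]$ whose classes differ in size by at most one. Let $\delta=K/S$. We use two kinds of random table.

- A *sign table* has independent entries $\sigma_{j,k}(w)\in\{\pm1\}$, for all blocks and all $w\in\mathcal C$. They are uniform, except that $\sigma_{j,k}(v_{j,k})=1$.
- A *hint table* for words $v_1,\dots,v_K$ has independent entries in $\Sigma^D$: one entry $\xi_1(*)$, and entries $\xi_k(w)$ for $2\le k\le K$ and $w\in\mathcal C$. Put $v_0=*$. The entries are uniform, except for the *planted* entries $\xi_k(v_{k-1})$. Each symbol of such an entry is independently copied from $v_k$ with probability $\delta$ and is uniform otherwise.

**The MDP.** Actions are triples $(j,a,y)\in[S-1]\times[W]\times\{\pm1\}$. From the initial state $s_0$, action $(j,a,y)$ leads to a state that records $(j,a)$, the word $v_{1,K}$, and a fresh sign table. If $a=\operatorname{key}(v_{j,K})$, the state also records a *payload*. The payload consists of $v_{j,K}$, the word $v_{j-1,K}$ if $j>1$, and a fresh hint table for chain $j+1$.

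In this second state, an action with last component $y$ earns $r_{\max}y$ and leads to an absorbing state. All other rewards are zero. The state space contains all records without a payload and all records with a payload that occur for some $v$. Only the transition kernel depends on $v$.

**The policy.** At $s_0$, choose $(j,a)$ with probability $\pi^0_x(j,a)\propto e^{\lambda I_{j,a}}$, where

$$\lambda=\log(SW),\qquad I_{j,a}=\psi\Big(4\chi_j\sum_{w:\operatorname{key}(w)=a}\Gamma_{j,K}[w]\Big).$$

In a second state $s$ recording $(j,a)$, choose $y$ with mean $c_1f_s(x)$, where $c_1>0$ is an absolute constant and

$$\begin{aligned}f_s={}&\frac1S\Big[\Phi_{1,K}+1000V_0+1500\sum_{i,w}\sigma_{i,K}(w)V_i\Gamma_{i,K}[w]+2000\sum_{i,k,w}\sigma_{i,k}(w)\ell_kP_{i,k}[w]\Big]\\&+\frac{\omega_j}{\pi_x^0(j,a)}\Big[\frac{\Phi_{j-1,K}}S+\frac1K\sum_{k,w}\ell_k\Gamma_{j+1,k-1}[w]\,\Phi_{j+1,k}[\xi_k(w)]\Big].\end{aligned}$$

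The second line is present only if $s$ has a payload, and $\Gamma_{j+1,0}[*]=1$. All unspecified action components are uniform. The formula uses only data recorded in $s$, so the policy class does not depend on $v$.

**Lemma D.2.** *Let $x=\theta/(C_1\lambda)$, with $C_1=C_1(M_g,M_h)$ large enough. Then Assumption 2.1 holds, and $\|\nabla J(\theta)\|\ge c_2/(S\lambda)$ whenever $\Gamma_{S,K}=0$. Here $c_2>0$ depends only on $\gamma,r_{\max},M_g,M_h$.*

*Proof.* By (a) and (b), each $I_{j,a}$ has gradient and Hessian $O(1)$. So $\log\pi_x^0$ has gradient $O(\lambda)$ and Hessian $O(\lambda^2)$.

At most $4\cdot14=56$ of the $I_{j,a}$ are nonzero, so the normalizer of $\pi^0_x$ is at most $57e^\lambda$. For $a=\operatorname{key}(v_{j,K})$, we have $I_{j,a}=1$ on the support of $\omega_j$, and there $\pi^0_x(j,a)\ge1/57$. Hence $\omega_j/\pi^0_x$ has value $O(1)$, gradient $O(\lambda)$, and Hessian $O(\lambda^2)$.

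Next consider the last sum in each line of $f_s$. After summing over $w$, facts (a) and (b) show that a term with index $k$ has value $O(\ell_k)$, gradient $O(1)$, and Hessian $O(1/\ell_k)=O(K)$.

- In the first line, these terms use disjoint blocks. Their sum has value $O(S)$, gradient $O(\sqrt{SK})$, and Hessian $O(K)$.
- In the second line, terms with even $k$ use disjoint blocks, as do terms with odd $k$. Their sum has value $O(1)$, gradient $O(\sqrt K)$, and Hessian $O(K)$.

The other terms in the first bracket contribute $O(S)$ to all three quantities. Since $K\le S$, the function $f_s$ has value $O(1)$, gradient $O(\lambda)$, and Hessian $O(\lambda^2)$. Choose $c_1$ so that $|c_1f_s|\le1/2$. Rescaling then gives Assumption 2.1.

Signs at wrong words have mean zero. The mean of $\Phi_{j+1,k}[\xi_k(w)]$ is $\delta\,\Phi_{j+1,k}$ at the planted entry and zero elsewhere. Averaging over the first action cancels the factor $1/\pi_x^0$, and $\delta/K=1/S$. Therefore

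$$J(\theta)=\gamma r_{\max}c_1F_v(x)/S,$$

and Lemma D.1 completes the proof. ∎

### D.3 One word per round

**Lemma D.3.** *Let $v_1,\dots,v_K$ be independent and uniform on fixed sets $\mathcal C_k\subseteq\mathcal C$ with $|\mathcal C_k|\ge e^{D/10^4}$. Give each of $n$ players $b\le10^{-7}\delta^{-2}$ hint tables, all independent given $v$. Let $\Pi$ be the transcript of a deterministic protocol with $K-1$ rounds of simultaneous broadcasts, and suppose $\Pi$ takes at most $e^Q$ values. Then the law of $(v_K,\Pi)$ is within total variation distance*

$$\eta=2K(2n)^K\sqrt Q\,e^{-D/10^5}$$

*of a law under which $v_K$ is uniform on $\mathcal C_K$ and independent of $\Pi$.*

*Proof.* Say that a player has *level* $k$ if only the first $k$ planted entries of each of its tables are kept, the others being uniform. The true experiment has all levels equal to $K$.

*Step 1.* Let $1\le k<K$, and let all players other than $i$ have level at most $k-1$. We claim that raising the level of $i$ from $k$ to $k+1$ changes the law of $(v,\Pi)$ by at most $\eta_0=2\sqrt Q\,e^{-D/10^5}$.

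Let $\mathbb Q$ be the experiment in which $i$ has level $k-1$. Under $\mathbb Q$, the word $v_k$ is independent of all the tables and the other words jointly. Let $X$ collect the $b$ entries $\xi_k(v_{k-1})$ of player $i$, and let $Z(w)$ collect its $b$ entries $\xi_{k+1}(w)$. Given $v$, the variables $X$ and $Z(w)$, $w\in\mathcal C$, are independent and uniform. Therefore

$$I\big(Z(v_k);\,v,X,\Pi\big)=\frac1{|\mathcal C_k|}\sum_{w\in\mathcal C_k}I\big(Z(w);\Pi\mid v_{-k},X\big)\le\frac Q{|\mathcal C_k|},\tag{5}$$

where $v_{-k}$ denotes the words other than $v_k$.

Let $\mathcal L(\cdot\,;w)$ be the density of $b$ entries planted with the word $w$, relative to the uniform law. Its second moment under the uniform law is

$$\Lambda=(1+127\delta^2)^{bD}\le e^{2D/10^5}.$$

For an event $E$ determined by $(v,\Pi)$, set

$$Y=1_E\,\mathcal L(X;v_k)\,\mathcal L(Z(v_k);v_{k+1}).$$

The mean of $Y$ under $\mathbb Q$ is the probability of $E$ at level $k+1$. If $Z(v_k)$ is replaced by an independent uniform copy while $(v,X,\Pi)$ is kept, the mean becomes the probability of $E$ at level $k$. In both cases $\mathbb EY^2\le\Lambda^2$. The Kullback–Leibler divergence between the two laws is the left side of (5).

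For densities $p$ and $p'$, Cauchy–Schwarz and $\int(\sqrt p-\sqrt{p'})^2\le\mathrm{KL}(p\|p')$ give

$$|\mathbb E_pY-\mathbb E_{p'}Y|\le\sqrt{2(\mathbb E_pY^2+\mathbb E_{p'}Y^2)\,\mathrm{KL}(p\|p')}.$$

So the two probabilities differ by at most $2\Lambda\sqrt{Q/|\mathcal C_k|}\le\eta_0$.

*Step 2.* Let $\Pi_\nu$ be the transcript of the first $\nu$ rounds, and let $\mathcal D_{-i}$ be the tables of all players except $i$. Define $e_\nu$ as the largest change in the law of $(v,\mathcal D_{-i},\Pi_\nu)$ when some player $i$ moves between two levels that are at least $\nu$, while the others have fixed levels at least $\nu-1$. Clearly $e_0=0$.

For $\nu\ge1$, let $U$ consist of $v$, $\Pi_{\nu-1}$, and the message of $i$ in round $\nu$. Given $v$, the players' data are independent, and fixing $U$ restricts them to a product set. So the conditional law of $\mathcal D_{-i}$ given $U$ does not depend on the level of $i$. Also, $\Pi_\nu$ is a function of $(U,\mathcal D_{-i})$. It therefore suffices to compare the two laws of $U$.

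For each $i'\ne i$, the variable $U$ is a function of $(v,\mathcal D_{-i'},\Pi_{\nu-1})$. In both experiments we can thus lower the other players to level $\nu-1$, one at a time, at a cost of $e_{\nu-1}$ each. At most $K$ applications of Step 1 then connect the two levels of $i$. Hence

$$e_\nu\le2(n-1)e_{\nu-1}+K\eta_0,\qquad\text{so}\qquad e_\nu\le(2n)^\nu K\eta_0.$$

Finally, lower all players from level $K$ to level $K-1$. This costs at most $ne_{K-1}\le\eta$ and makes the tables independent of $v_K$. ∎

### D.4 One chain at a time

Put $b=\lfloor10^{-7}S^2/K^2\rfloor$, $N_0=nS^3$, and $W=20S(N_0+14)$. Take $D=\lfloor(d-1)/(SK)\rfloor$, leaving any remaining coordinates unused. We consider two choices of $K$ and of a window length $t_*$:

- **(I)** $K=2$ and $t_*=\mathsf t(b)$, where $S$ is large enough that $b\ge1$;
- **(II)** $3\le K\le S$ and $t_*=\min\{(K-2)\kappa,\ 10^{-7}\dot h_1S^2/K^2\}$.

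**Lemma D.4.** *Let $d\ge CnS^5$ for a large absolute constant $C$, and draw all $v_{j,k}$ independently and uniformly from $\mathcal C$. In either case, a protocol that stops before time $(S-1)t_*$ returns a point with $\Gamma_{S,K}=0$ with probability at least $1/2$.*

*Proof.* Only transitions from $s_0$ are informative, and we call them *queries*. Since $t_*\le\dot h_1S^2$, each agent starts at most $S^3$ queries. Draw all tables in advance, with a separate sequence of hint tables for each agent and chain.

*Sign tables.* Condition on all $N_0$ sign tables. The hidden words remain independent, and $v_{j,k}$ is uniform on the set $\mathcal C_{j,k}$ of words whose signs in block $(j,k)$ are all $+1$.

Each wrong word belongs to this set independently with probability $2^{-N_0}$, and $D$ is at least a large multiple of $N_0$. By Chebyshev's inequality and a union bound, with probability at least $0.9$ every key class meets every $\mathcal C_{j,k}$ in $(1\pm\frac13)2^{-N_0}|\mathcal C|/W$ words. Assume this from now on. Then $|\mathcal C_{j,k}|\ge e^{D/10^4}$, and each value of $\operatorname{key}(v_{j,K})$ has conditional probability at most $2/W$.

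*A censored run.* Modify the simulator so that a query with chain index $j$ receives no payload if it starts before time $(j-1)t_*$. For $j\in[S-1]$, list the keys in all queries of this run that start before time $jt_*$. For $j=S-1$, add the keys of the at most 14 words with $\Gamma_{S,K}[w]>0$ at the output. Let $E_j$ be the event that the $j$th list contains $\operatorname{key}(v_{j+1,K})$.

If no $E_j$ occurs, no payload is withheld. The true and censored runs then coincide, and the output has $\Gamma_{S,K}=0$.

*The probability of $E_j$.* Condition also on the protocol's random bits and on the words and hint tables of chains $1,\dots,j$. Before time $jt_*$, the censored run is a deterministic function of the hint tables for chain $j+1$ that are requested and received in the window $[(j-1)t_*,jt_*)$.

In case (II), each agent receives at most $b$ such tables. Messages sent before the window are fixed by the conditioning, and at most $K-2$ rounds start and finish inside it. Append one round in which the agents announce their parts of the list. This is a protocol as in Lemma D.3.

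In case (I), the agents together receive fewer than $b$ such tables. A single player holding $b$ tables can simulate them all and announce the list in one round, so Lemma D.3 applies again.

In both cases we may take $Q=nK(2^{\sqrt d}+1)+n(N_0+14)\log(W+1)$. Since $D\ge d/(2S^2)$ and $d\ge CnS^5$, the number $D$ is at least a large multiple of $\sqrt d+K\log(2n)+\log S$. Hence $\eta\le1/(10S)$, and

$$\Pr(E_j)\le2(N_0+14)/W+\eta\le1/(5S).$$

The total failure probability is at most $0.1+0.2<1/2$. ∎

### D.5 Proof of Theorem 5.1

Take $S=\lfloor c_3/\bar\varepsilon\rfloor$, so that $\lambda=O(\log(n/\varepsilon))$. For a small enough $c_3>0$, we have $c_2/(S\lambda)>2\varepsilon$ and $CnS^5\le n\varepsilon^{-5}\le d$. The condition $\bar\varepsilon\le c$ makes $S$ as large as needed.

By Lemmas D.2 and D.4, a protocol that stops before time $(S-1)t_*$ has $\mathbb E\|\nabla J(\hat\theta)\|>\varepsilon$ on average over $v$, and hence for some $v$. It remains to choose $K$ to make $t_*$ large.

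By Lemma B.1, case (I) gives

$$t_*=\Omega\big(\min_m\bar h_m(1+S^2/m)\big).$$

For case (II), let $K_*=(\dot h_1S^2/\kappa)^{1/3}$, so that $\kappa K_*=\dot h_1^{1/3}(\kappa S)^{2/3}$.

- If $K_*\le3$, then $K=3$ gives $t_*=\Omega(\dot h_1S^2)$.
- If $3<K_*\le S$, then $K=\lfloor K_*\rfloor$ gives $t_*=\Omega(\kappa K_*)$.
- If $K_*>S$, then $\kappa K_*=\dot h_1S^2/K_*^2<\dot h_1$, so case (I) already gives $t_*\ge\kappa K_*$.

The better of the two constructions therefore requires time

$$\Omega\Big(S\min_m\bar h_m(1+S^2/m)+S\min\big\{\dot h_1S^2,\ \dot h_1^{1/3}(\kappa S)^{2/3}\big\}\Big).$$

Substituting $S=\Theta(1/\bar\varepsilon)$ gives (2). ∎
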